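\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\PP{\mathbb P}\def\Q{\mathbb Q}
\def\U{\mathbb U}\def\A{\mathbb A}\def\bE{\mathbf E}\def\bP{\mathbf P}
\def\cM{\mathcal M}\def\cP{\mathcal P}\def\cD{\mathcal D}
\def\cK{\mathcal K}\def\cL{\mathcal L}\def\cE{\mathcal E}
\def\eps{\varepsilon}\def\one{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\title[Filtering equations with sensors of infinite energy]{Uniqueness for Measure-Valued Filtering Equations with L\'evy Noises and Kato Class Sensors of Infinite Energy}
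\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G35, 60G57, 60H15}
\keywords{Zakai equation, Kushner--Stratonovich equation, pathwise uniqueness, uniqueness in joint law, Kato class}

\begin{abstract}
We consider a diffusion signal, well posed in law and with coefficients of linear growth, which is observed through independent Brownian and Poisson noises. The sensor is assumed to split into a part of finite energy and a part in a Kato class, whose energy may be infinite almost surely. We prove pathwise uniqueness and uniqueness in joint law for the Zakai equation and, for positive jump intensities, uniqueness in joint law for the Kushner--Stratonovich equation. Solutions are subject only to the usual almost sure integrability condition. For a one-dimensional Brownian signal this covers every sensor $h(x)$ with $|h|\sqrt{\log(e+|h|)}$ locally integrable. The factor $\sqrt{\log}$ is optimal: with any nondecreasing factor of smaller order, all three uniqueness properties can fail.
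\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$. Let $X$ be a diffusion in $\R^n$ which is seen only through two channels. One is a Brownian motion with drift $h(t,X_t)$, and the other is a random measure with intensity $\lambda(t,X_t,u)\,dt\,\nu(du)$. We call the pair $(h,\lambda-1)$ the sensor. The filtering problem asks for the conditional law of $X_t$ given the observations up to time $t$.

This law is described by the Kushner--Stratonovich equation, and its unnormalized version by the Zakai equation. The equations characterize the filter only if they have no other solutions. We study this question for weak solutions, which need not be adapted to the observations. Such solutions arise, for instance, as limits of randomized approximations.

Several methods are available. Filtered martingale problems were introduced by Kurtz and Ocone \cite{KO} and applied to jump observations by Ceci and Colaneri \cite{CC}. Szpirglas \cite{Sz} used the mild form of the equations. Lucic and Heunis \cite{LH} used the evolution equation of the second moment measure. Qiao \cite{Q1}, whose paper is our starting point, carried their method over to L\'evy noises, for bounded $h$ and for $|\lambda-1|$ dominated by a function in $L^2(\nu)$. Correlated noises are treated in \cite{Q2} and, through backward equations, by Crisan and Pardoux \cite{CP}. Bhatt, Kallianpur and Karandikar \cite{BKK} allow unbounded continuous $h$, and Xiong, Xu and Yang \cite{XXY} allow random $h$ of linear growth. In the theorems of \cite{BKK,CP,LH,Q1,Q2,Sz,XXY} the energy
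\begin{equation}\label{energy}
\int_0^T\Big(|h(t,X_t)|^2+\int|\lambda(t,X_t,u)-1|^2\nu(du)\Big)dt
\end{equation}
is almost surely finite, so that each signal path has a likelihood.

Here we go past finite energy. We prove the three uniqueness statements of \cite{Q1} for Borel sensors which split into a part of finite energy and a part in a Kato class (Theorems \ref{zakai} and \ref{ks}). The signal must be well posed in law, with coefficients of linear growth, and for the Kushner--Stratonovich equation we need $\lambda>0$. Solutions satisfy the almost sure condition \eqref{int} and no moment condition. For a one-dimensional Brownian signal and $h=h(x)$, finite energy means $h\in L^2_{\rm loc}$, whereas we need only
\[
|h|\sqrt{\log(e+|h|)}\in L^1_{\rm loc}.
\]
Theorem \ref{sharp} shows that $\sqrt{\log}$ cannot be replaced by any nondecreasing function of smaller order. It also shows that in dimensions $n\ge2$ no condition $h\in L^p$ with $p<2$ suffices. Thus the linear equation $d\mu=\frac12\Delta\mu\,dt+h\mu\,dW$ can have nonnegative solutions with different laws, although the signal--observation system has a unique strong solution. Correlated noises and feedback are not treated.

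Our Kato condition is an inhomogeneous analogue of Dalang's condition for the stochastic heat equation \cite{Da}; see Mueller and Tribe \cite{MT} for a critical case. We combine the mild form of \cite{Sz} and the second moment idea of \cite{LH} with a killing rate that absorbs the part of finite energy. The counterexample starts from branching at a catalyst, as in Dawson and Fleischmann \cite{DF}, and trades the branching, one scale at a time, for multiplicative noise. In dimension one each scale has the logarithmically attenuated strength known from marginally relevant disordered systems \cite{CSZ,WY}. The idea that randomness can enter a linear equation from arbitrarily small scales was suggested by Clark's critical polymer model \cite{Cl}.

Section \ref{pre} contains the model, the assumptions and a deterministic lemma. Sections \ref{secz} and \ref{seck} treat the Zakai and Kushner--Stratonovich equations. The counterexamples are in Section \ref{secs}.

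\section{Preliminaries}\label{pre}

\subsection{Notation}
We write $\cM(\R^n)$ for the finite nonnegative measures and $\cP(\R^n)$ for the probability measures, both with the weak topology. We put $\mu(f)=\int f\,d\mu$ and denote the supremum norm by $\|f\|$. The test space $\cD$ is spanned by $C_c^\infty(\R^n)$ and the constants. Filtrations satisfy the usual conditions.

\subsection{The filtering model}
The signal and the continuous observation are
\begin{equation}\label{sde}
dX_t=b(t,X_t)dt+\sigma(t,X_t)dB_t,\qquad Y_t=\int_0^th(s,X_s)ds+V_t,
\end{equation}
where $V$ is an $m$-dimensional Brownian motion independent of $X$. We also observe a random measure $N_\lambda$ on $[0,T]\times\U$ which, given $(X,V)$, is Poisson with intensity $\lambda(t,X_t,u)\,dt\,\nu(du)$. Here $\U$ is a standard Borel space, $\nu$ is $\sigma$-finite, and $h$ and $\lambda\ge0$ are Borel. In the notation of \cite{Q1}, $h=\sigma_2^{-1}b_2$ and $\U=\U_0$.

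\medskip\noindent{\bf Assumption 1.} The coefficients $b,\sigma$ are Borel and $|b(t,x)|+|\sigma(t,x)|\le C(1+|x|)$. From every starting point $(s,x)$ the signal equation has a weak solution, unique in law.

\medskip
The laws $\bP_{s,x}$ then form a measurable Markov family \cite{SV}. We write $P_{s,t}$ for its transition operators, $\cL_t$ for its generator, and $\bP_\varpi=\int\bP_{0,x}\,\varpi(dx)$. The symbol $\bE$ denotes integration over signal paths only.

To treat both channels at once, let $\A=\{1,\dots,m\}\sqcup\U$. Let $da$ be counting measure on the first part and $\nu$ on the second. The \emph{sensor} is the function
\[
\gamma(t,x,j)=h^j(t,x),\qquad\gamma(t,x,u)=\lambda(t,x,u)-1,
\]
and $\gamma_{t,a}=\gamma(t,\cdot,a)$. For a Borel function $g$ on $[0,T]\times\R^n\times\A$ put
\begin{align*}
\cE(g)&=\int_0^T\!\!\int g(t,X_t,a)^2\,da\,dt,\\
\kappa_g(\delta)&=\sup_{s,x}\int_s^{(s+\delta)\wedge T}\!\!\int\big(P_{s,r}|g_{r,a}|(x)\big)^2da\,dr .
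\end{align*}
Thus $\cE(\gamma)$ is the energy \eqref{energy}. We say that $g$ belongs to the \emph{Kato class} $\cK$ if $\kappa_g(\delta)\to0$ as $\delta\to0$. Note that in $\kappa_g$ the square is taken after averaging.

\medskip\noindent{\bf Assumption 2} (for $\varpi\in\cP(\R^n)$). For every $\eps>0$ there is a Borel set $D\subset[0,T]\times\R^n\times\A$ such that
\[
\gamma\one_D\in\cK,\qquad\bP_\varpi\big(\cE(\gamma\one_{D^c})=\infty\big)<\eps .
\]

With $D=\emptyset$ this includes all sensors of almost surely finite energy, in particular those of \cite{Q1}.

\begin{remark}
Assumption 1 holds if $b$ is Borel, $\sigma\sigma^{\top}$ is continuous and positive definite, and $b,\sigma$ have linear growth \cite{SV}. The hypotheses printed in \cite{Q1} ask only for continuity and linear growth, and these do not suffice. Take $n=1$, $\sigma=0$, $b(x)=2\sqrt{|x|}$, $h=0$, $\lambda=1/2$ and $\nu$ finite. If $Z$ is the stochastic exponential of $-\frac12$ times the compensated Poisson counting process, then $Z_t\delta_0$ and $Z_t\delta_{t^2}$ both solve the Zakai equation.
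\end{remark}

\begin{proposition}\label{crit}
Suppose that Assumption 1 holds and that
\begin{equation}\label{gauss}
P_{s,t}(x,dy)\le C(t-s)^{-n/2}e^{-|x-y|^2/(C(t-s))}dy .
\end{equation}
Let $H:\R^n\to[0,\infty]$ be Borel, with $\int\gamma(t,x,a)^2da\le H(x)^2$ for all $t,x$.
\begin{enumerate}
\item[(a)] If $n=1$ and $\int_{\{H>1\}}H\sqrt{\log(e+H)}\,dx<\infty$, then $\gamma\in\cK$.
\item[(b)] If $n=1$ and $H\sqrt{\log(e+H)}\in L^1_{\rm loc}$, then Assumption 2 holds for every $\varpi$.
\item[(c)] If $H\in L^2_{\rm loc}$, then Assumption 2 holds for every absolutely continuous $\varpi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Minkowski's inequality gives $\int(P_{s,r}|\gamma_{r,a}|)^2da\le(P_{s,r}H)^2$. Split $H$ at a level $R>1$. By \eqref{gauss} and Minkowski's inequality in $L^2(dr)$,
\[
\kappa_\gamma(\delta)^{1/2}\le R\sqrt\delta+C\sup_x\int_{\{H>R\}}H(y)\sqrt{\log(e+|x-y|^{-1})}\,dy .
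\]
Where $H(y)\ge|x-y|^{-1/2}$, the logarithm is at most $2\log(e+H(y))$. Elsewhere $R<H(y)<|x-y|^{-1/2}$. So the supremum is at most
\[
\sqrt2\int_{\{H>R\}}H\sqrt{\log(e+H)}\,dy+\int_{|z|<R^{-2}}|z|^{-1/2}\sqrt{\log(e+|z|^{-1})}\,dz .
\]
Let $\delta\to0$ and then $R\to\infty$.

(b) Take $D=\{|x|\le R\}$ with $R$ large, and apply (a) to $\gamma\one_D$.

(c) By \eqref{gauss}, $\int dx\,\bE_{0,x}\int_0^TH^2(X_t)\one_{\{|X_t|\le R\}}dt<\infty$ for each $R$. Hence the energy is $\bP_{0,x}$-almost surely finite for almost every $x$.
\end{proof}

\begin{example}\label{ex}
Let $X$ be a one-dimensional Brownian motion started at $0$, and let $1/2\le\alpha<1$. Take $h(x)=|x|^{-\alpha}\one_{\{x\ne0\}}$, or take $\lambda(x,u)=1-\frac12e^{-ux^2}$ with $\nu(du)=u^{\alpha-1}du$ on $(0,\infty)$. In both cases $\int\gamma^2da$ is a multiple of $|x|^{-2\alpha}$ for $x\neq0$, so $\gamma\in\cK$. By the occupation time formula the energy is almost surely infinite on every interval $[0,t]$, $t>0$.
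\end{example}

\subsection{Truncated sensors}
Let $W$ be an $m$-dimensional Brownian motion and $N$ a Poisson random measure with intensity $dt\,\nu(du)$, both relative to a filtration $(\mathscr F_t)$. Let $M(dt,da)$ be $dW^j_t$ for $a=j$, and $N(dt,du)-dt\,\nu(du)$ on $\U$. Integration against $M$ is an isometry on the predictable elements of $L^2(d\PP\,dt\,da)$.

Choose sets $\A_i\uparrow\A$ of finite measure, and put
\[
C_i=\{(t,x,a):|\gamma(t,x,a)|\le i,\ a\in\A_i\},\qquad\gamma^i=\gamma\one_{C_i}.
\]
For a fixed path $X$, let $\Lambda^i_{s,t}(X)\ge0$ be the stochastic exponential of $\int_s^\cdot\int\gamma^i(r,X_r,a)M(dr,da)$, in a jointly measurable version. It has mean one, and the product rule for stochastic exponentials gives
\begin{equation}\label{two}
\E\big[\Lambda^i_{s,t}(X)\Lambda^j_{s,t}(X')\big]=\exp\int_s^t\!\!\int\gamma^i(r,X_r,a)\gamma^j(r,X'_r,a)\,da\,dr .
\end{equation}
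For an $\mathscr F_0$-measurable probability measure $\mu_0$ define
\begin{equation}\label{KS}
\mu^i_t(f)=\int\mu_0(dx)\,\bE_{0,x}\big[f(X_t)\Lambda^i_{0,t}(X)\big].
\end{equation}
This is the classical Kallianpur--Striebel solution of the Zakai equation with sensor $\gamma^i$. It is a fixed measurable functional of $(\mu_0,W,N)$.

\subsection{An evolution equation with a source}
We use the superposition principle in the following form \cite[Theorem 1.1]{BRS}. Let the drift and diffusion coefficients of a stochastic differential equation be Borel and of linear growth. Then every weakly continuous curve of probability measures solving its Fokker--Planck equation is the curve of marginals of a weak solution.

\begin{lemma}\label{duhamel}
Suppose that Assumption 1 holds. Let $\rho_t\in\cM(\R^n)$, and let $(\alpha_t)$ be a measurable family of signed measures with $\int_0^T|\alpha_t|(1)dt<\infty$. If
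\[
\rho_t(F)=\rho_0(F)+\int_0^t\big(\rho_s(\cL_sF)+\alpha_s(F)\big)ds,\qquad F\in\cD,\ t\le T,
\]
then $\rho_t=\rho_0P_{0,t}+\int_0^t\alpha_sP_{s,t}\,ds$.
\end{lemma}

\begin{proof}
After adding $\int_0^t\alpha_s^-P_{s,t}ds$ to $\rho_t$ we may assume $\alpha\ge0$. On $\R^{n+1}$, with coordinates $(x,r)$, put
\[
\tilde\rho_t=\rho_t\otimes\delta_0+\int_t^T\alpha_s\otimes\delta_{s-t}\,ds .
\]
This curve has constant mass, which we may take to be one, and it is weakly continuous. Differentiation shows that it solves the Fokker--Planck equation of $\one_{\{r\le0\}}\cL_t-\one_{\{r>0\}}\partial_r$.

Let $(X,\Theta)$ be a process given by the superposition principle. Then $\Theta_t=(\Theta_0-t)^+$. The component $X$ is constant until time $\Theta_0$ and solves the signal equation afterwards. By Assumption 1, its conditional law from that time on, given $(X_0,\Theta_0)$, is $\bP_{\Theta_0,X_0}$. Restricting $\tilde\rho_t$ to $\{r=0\}$ gives the formula.
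\end{proof}

\section{Pathwise uniqueness and uniqueness in joint law for the Zakai equation}\label{secz}

\begin{definition}
A \emph{weak solution} of the Zakai equation consists of a filtered probability space, noises $(W,N)$ as above, and an adapted c\`adl\`ag $\cM(\R^n)$-valued process $\mu$ with $\mu_0(1)=1$, such that
\begin{equation}\label{int}
\int_0^T\!\!\int\mu_s(|\gamma_{s,a}|)^2\,da\,ds<\infty\quad\text{a.s.}
\end{equation}
and, for all $F\in\cD$,
\begin{equation}\label{Z}
\mu_t(F)=\mu_0(F)+\int_0^t\mu_s(\cL_sF)ds+\int_0^t\!\!\int\mu_{s-}(F\gamma_{s,a})M(ds,da).
\end{equation}
A \emph{solution on $[0,\tau]$}, for a stopping time $\tau\le T$, satisfies \eqref{int} and \eqref{Z} up to time $\tau$.
\end{definition}

Condition \eqref{int} is the usual one under which the Zakai equation is derived; see \cite[Chapter 3]{BC} for Brownian observations. It holds automatically for the sensors of \cite{Q1}. If each $\gamma_{s,a}$ has constant sign, it says just that the integrand in \eqref{Z} with $F=1$ is almost surely square integrable.

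\begin{definition}
\emph{Pathwise uniqueness} holds if two weak solutions with the same filtered space, the same noises and the same $\mu_0$ are indistinguishable. \emph{Uniqueness in joint law} holds if the law of $\mu_0$ determines the law of $(\mu,W,N)$.
\end{definition}

\begin{theorem}\label{zakai}
Suppose that Assumption 1 holds and that Assumption 2 holds for $\varpi$. Among weak solutions with $\E\mu_0=\varpi$,
\begin{enumerate}
\item[(i)] pathwise uniqueness holds;
\item[(ii)] uniqueness in joint law holds;
\item[(iii)] $\mu^i_t(f)\to\mu_t(f)$ in $L^1$ for all $t$ and all bounded Borel $f$. In particular $\mu$ is adapted to $(\mu_0,W,N)$, and $\mu(1)$ is a martingale.
\end{enumerate}
\end{theorem}

We begin with a mild form. For bounded Borel $q(t,x)\ge0$ let
\[
Q_{s,t}f(x)=\bE_{s,x}\big[f(X_t)e^{-\int_s^tq(r,X_r)dr}\big].
\]

\begin{lemma}\label{mild}
Suppose that Assumption 1 holds. Let $\mu$ be a solution on $[0,\tau]$ with $\E\mu_0=\varpi$, and suppose that $\int_0^\tau\int\mu_s(|\gamma_{s,a}|)^2da\,ds$ is bounded by a constant. Then $\E[\one_{\{t\le\tau\}}\mu_t]\le\varpi P_{0,t}$. For each $t$ and each bounded Borel $f$, almost surely on $\{t\le\tau\}$,
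\begin{equation}\label{mildeq}
\begin{split}
\mu_t(f)={}&\mu_0(Q_{0,t}f)+\int_0^{t\wedge\tau}\mu_s(q_sQ_{s,t}f)ds\\
&+\int_0^{t\wedge\tau}\!\!\int\mu_{s-}(\gamma_{s,a}Q_{s,t}f)M(ds,da).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Taking $F=1$ shows that $\sup_{t\le\tau}\mu_t(1)\in L^2$. The process $\hat\mu_t=\mu_{t\wedge\tau}P_{t\wedge\tau,t}$ satisfies \eqref{Z} on $[0,T]$, with the stochastic integral stopped at $\tau$.

Let $\xi\ge0$ be a bounded random variable. By the Riesz theorem there is a predictable $z\in L^2(d\PP\,ds\,da)$ such that $\E[\xi\iint k\,dM]=\E\iint kz\,da\,ds$ for all square integrable predictable $k$. Hence Lemma \ref{duhamel} applies to
\[
\rho_t=\E[\xi\hat\mu_t],\qquad\alpha_s(f)=\E\Big[\one_{\{s\le\tau\}}\int z(s,a)\mu_{s-}(f\gamma_{s,a})da\Big].
\]
The integrability of $|\alpha|$ follows from the Cauchy--Schwarz inequality. Since $\xi$ is arbitrary, the conclusion of that lemma reads
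\[
\hat\mu_t(f)=\mu_0(P_{0,t}f)+\int_0^{t\wedge\tau}\!\!\int\mu_{s-}(\gamma_{s,a}P_{s,t}f)M(ds,da).
\]
In particular $\E\hat\mu_t=\varpi P_{0,t}$. Now apply this identity at time $r$ to $q_rQ_{r,t}f$, integrate over $r\in[0,t]$, and subtract. The stochastic Fubini theorem and the relation $P_{s,t}f-Q_{s,t}f=\int_s^tP_{s,r}(q_rQ_{r,t}f)dr$ give \eqref{mildeq}.
\end{proof}

\begin{proposition}\label{local}
Under the assumptions of Theorem \ref{zakai}, let $\mu$ be a solution on $[0,\tau]$ with $\E\mu_0=\varpi$. Then $\mu^i_t(f)\to\mu_t(f)$ in probability on $\{t\le\tau\}$, for all $t$ and all bounded Borel $f$. Moreover, $(\mu^i_t(1))_i$ is uniformly integrable.
\end{proposition}

\begin{proof}
We may stop when the integral in \eqref{int} reaches a level $R$, since the resulting times equal $\tau$ for large $R$. So we assume that Lemma \ref{mild} applies. Fix $\eps>0$.

\emph{Step 1: the killing rate.} Take $D$ from Assumption 2. Replacing $D$ by $D\cup C_j$ preserves the property $\gamma\one_D\in\cK$. As $j\to\infty$ the remaining energy tends to zero wherever it was finite. We may therefore assume that $\bE_\varpi[1\wedge8\cE(\gamma\one_{D^c})]\le\eps$. For each $i$ we use the bounded rate
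\[
q(t,x)=8\int(\gamma^i\one_{D^c})^2(t,x,a)\,da ,
\]
which satisfies
\begin{equation}\label{kill}
\bE_\varpi\big[1-e^{-\int_0^Tq(r,X_r)dr}\big]\le\eps .
\end{equation}
Choose $\delta$, independent of $i$, with $\kappa_{\gamma\one_D}(\delta)\le1/16$. For $t-s\le\delta$, splitting $\gamma^i$ along $D$ and using Jensen's inequality on $D^c$ gives
\begin{equation}\label{quarter}
\int_s^t\!\!\int\big(Q_{s,r}|\gamma^i_{r,a}|(x)\big)^2da\,dr\le\frac18+\frac14\bE_{s,x}\int_s^tq(r,X_r)e^{-2\int_s^rq}dr\le\frac14 .
\end{equation}
Put $k_r(x,y)=\int|\gamma^i_{r,a}(x)\gamma^i_{r,a}(y)|da$. For independent signals $X,X'$ started at $(s,x)$ and $(s,y)$, let
\[
G_{s,t}(x,y)=\bE\exp\int_s^t\big(2k_r(X_r,X'_r)-q(r,X_r)-q(r,X'_r)\big)dr .
\]
Expand in powers of $k$. If $t-s\le\delta$, the $j$th term is at most $2^{-j}$, by the Markov property, the Cauchy--Schwarz inequality and \eqref{quarter}. Thus, for all $s\le t\le T$ and all $i$,
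\begin{equation}\label{G}
G_{s,t}\le C_\eps:=2^{\lceil T/\delta\rceil}.
\end{equation}

\emph{Step 2: a comparison process.} For an $\mathscr F_s$-measurable finite measure $\alpha\geq0$ put
\[
\alpha\Phi_{s,t}(f)=\int\alpha(dx)\,\bE_{s,x}\big[f(X_t)e^{-\int_s^tq}\Lambda^i_{s,t}\big].
\]
The equation of $\Lambda^i$, the stochastic Fubini theorem and the Markov property give
\[
\alpha\Phi_{s,t}(f)=\alpha(Q_{s,t}f)+\int_s^t\!\!\int\alpha\Phi_{s,r-}(\gamma^i_{r,a}Q_{r,t}f)M(dr,da).
\]
Define
\[
u_t=\mu_0\Phi_{0,t},\qquad v_t=u_t+\int_0^{t\wedge\tau}(q_s\mu_s)\Phi_{s,t}\,ds .
\]
Then $\sup_t\E v_t(1)^2<\infty$ by \eqref{two}, and
\begin{equation}\label{v}
\begin{split}
v_t(f)={}&\mu_0(Q_{0,t}f)+\int_0^{t\wedge\tau}\mu_s(q_sQ_{s,t}f)ds\\
&+\int_0^t\!\!\int v_{s-}(\gamma^i_{s,a}Q_{s,t}f)M(ds,da).
\end{split}
\end{equation}
Both $v_t-u_t$ and $\mu^i_t-u_t$ are nonnegative. By Lemma \ref{mild} and \eqref{kill},
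\begin{align*}
\E(v_t-u_t)(1)&\le\int_0^t\varpi P_{0,s}(q_sQ_{s,t}1)ds\\
&=\bE_\varpi\big[1-e^{-\int_0^tq}\big]=\E(\mu^i_t-u_t)(1)\le\eps .
\end{align*}
Consequently
\begin{equation}\label{close}
\E|v_t(f)-\mu^i_t(f)|\le2\eps\|f\|.
\end{equation}
Also $\E u_t(1)^2\le C_\eps$ by \eqref{two} and \eqref{G}. So $\mu^i_t(1)$ is within $\eps$ in $L^1$ of a sequence bounded in $L^2$. Since $\eps$ is arbitrary, this proves uniform integrability.

\emph{Step 3: the difference $\mu-v$.} Let
\begin{align*}
d_t(f)&=\E\big[\one_{\{t\le\tau\}}|\mu_t(f)-v_t(f)|^2\big],\\
\varrho_s&=\E\Big[\one_{\{s\le\tau\}}\int\big(|\gamma_{s,a}-\gamma^i_{s,a}|\mu_s\big)^{\otimes2}da\Big].
\end{align*}
There is a constant $c$, depending on $i$, with $d_t(f)\le c\|f\|^2$ for all $t$ and $f$. Subtracting \eqref{v} from \eqref{mildeq} and using the isometry, we get
\[
d_t(f)\le2\int_0^t\!\!\int d_s(\gamma^i_{s,a}Q_{s,t}f)\,da\,ds+2\int_0^t\varrho_s\big((Q_{s,t}|f|)^{\otimes2}\big)ds .
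\]
Iterate this inequality. After $j$ steps the remainder is at most $c\|f\|^2(2i^2|\A_i|T)^j/j!$, where $|\A_i|$ is the measure of $\A_i$, and this tends to zero. The other terms are bounded by the terms of the series for $G$, integrated against $2\|f\|^2\varrho_s\,ds$. Therefore
\begin{align*}
d_t(f)&\le2\|f\|^2\int_0^t\varrho_s(G_{s,t})ds\\
&\le2C_\eps\|f\|^2\,\E\int_0^\tau\!\!\int\mu_s(|\gamma_{s,a}-\gamma^i_{s,a}|)^2da\,ds .
\end{align*}
The right side tends to zero as $i\to\infty$, by dominated convergence. With \eqref{close} this gives
\[
\limsup_i\E\big[\one_{\{t\le\tau\}}|\mu_t(f)-\mu^i_t(f)|\big]\le2\eps\|f\|,
\]
and $\eps$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zakai}]
Proposition \ref{local} with $\tau=T$ gives the convergence in (iii). Hence $\E\mu_t(1)=1$, and the nonnegative local martingale $\mu(1)$ is a martingale. Two solutions with the same $(\mu_0,W,N)$ are limits of the same sequence and are c\`adl\`ag, which proves (i). Finally $\mu_0,W,N$ are independent, so the law of $\mu_0$ determines the law of each $(\mu^i,W,N)$. Passing to the limit in finite-dimensional distributions proves (ii).
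\end{proof}

Formula \eqref{KS} is not available for the sensors of Example \ref{ex}, so we show that solutions exist.

\begin{proposition}\label{exist}
Suppose that Assumption 1 holds and $\gamma\in\cK$. For every $\varpi\in\cP(\R^n)$ and every pair $(W,N)$ there is a solution with $\mu_0=\varpi$. The functional $\mu_t/\mu_t(1)$, evaluated at $(Y,N_\lambda)$, is the filter of the signal with initial law $\varpi$.
\end{proposition}

\begin{proof}
Let $X,X'$ be independent with law $\bP_\varpi$, and put
\[
K_t=\int_0^t\!\!\int|\gamma(r,X_r,a)\gamma(r,X_r',a)|\,da\,dr .
\]
The series argument of Step 1, with $q=0$, shows that $e^{K_T}=1+\int_0^Te^{K_t}dK_t$ is integrable. The exponent in \eqref{two}, with $s=0$, is at most $K_t$ and converges as $i,j\to\infty$. Dominated convergence therefore shows that, for $F\in\cD$, the integrands $\mu^i_s(\cL_sF)$ and $\mu^i_s(F\gamma^i_{s,a})$ are Cauchy in $L^2(d\PP\,ds)$ and $L^2(d\PP\,ds\,da)$. It also gives
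\begin{equation}\label{tail}
\lim_{j\to\infty}\sup_i\E\int_0^T\!\!\int\mu^i_s(|\gamma_{s,a}-\gamma^j_{s,a}|)^2da\,ds=0,
\end{equation}
and the supremum is finite when $\gamma^j$ is replaced by $0$.

By Doob's inequality $\mu^i(F)$ converges in $L^2$, uniformly in time. Moreover, $\mu^i_t(\{|x|>R\})$ is dominated by a martingale of mean $\bP_\varpi(\sup_t|X_t|>R)$, so no mass escapes to infinity. The limit is thus a c\`adl\`ag $\cM(\R^n)$-valued process $\mu$. Since $\E\mu^i_t=\E\mu_t=\varpi P_{0,t}$, the $L^1$ convergence of $\mu^i_t(f)$ extends to bounded Borel $f$. Now \eqref{tail} and Fatou's lemma give \eqref{int} and identify the limit of $\mu^i_s(F\gamma^i_{s,a})$ as $\mu_s(F\gamma_{s,a})$. Hence \eqref{Z} holds.

Since $\gamma\in\cK$, we have $\bE_\varpi\int_0^T\int_{\A_j}|\gamma(t,X_t,a)|\,da\,dt<\infty$ for each $j$. So the observation is well defined. Couple it with the observation $(Y^i,N^i_\lambda)$ for $\gamma^i$, by using the same $(X,V)$ and thinning the same Poisson measure. Then $Y^i\to Y$ uniformly, and $N^i_\lambda=N_\lambda$ on marks in $\A_j$ with probability tending to one. Let $\Xi$ be a bounded functional of the observation up to time $t$, continuous in its first argument and depending only on marks in $\A_j$. The Kallianpur--Striebel identity
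\[
\E[f(X_t)\Xi(Y^i,N^i_\lambda)]=\E[\mu^i_t(f)\Xi(W,N)]
\]
passes to the limit. A monotone class argument and Bayes' formula finish the proof.
\end{proof}

\section{Uniqueness in joint law for the Kushner--Stratonovich equation}\label{seck}

In this section $\lambda>0$, with no uniform lower bound. We write $h_s=h(s,\cdot)$ and $\lambda_{s,u}=\lambda(s,\cdot,u)$.

\begin{definition}
A \emph{weak solution} of the Kushner--Stratonovich equation consists of a filtered probability space, a Brownian motion $I$, an adapted c\`adl\`ag $\cP(\R^n)$-valued process $\pi$ satisfying \eqref{int}, and an integer-valued random measure $N$ with compensator $\pi_{t-}(\lambda_{t,u})dt\,\nu(du)$, such that for $F\in\cD$
\begin{align*}
\pi_t(F)={}&\pi_0(F)+\int_0^t\pi_s(\cL_sF)ds+\int_0^t\big(\pi_s(Fh_s)-\pi_s(F)\pi_s(h_s)\big)\cdot dI_s\\
&+\int_0^t\!\!\int_\U\Big(\frac{\pi_{s-}(F\lambda_{s,u})}{\pi_{s-}(\lambda_{s,u})}-\pi_{s-}(F)\Big)\bar N(ds,du).
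\end{align*}
Here $\bar N$ is $N$ minus its compensator. \emph{Uniqueness in joint law} holds if the law of $\pi_0$ determines the law of $(\pi,I,N)$.
\end{definition}

\begin{theorem}\label{ks}
Suppose that $\lambda>0$, that Assumption 1 holds, and that Assumption 2 holds for $\varpi$. Then uniqueness in joint law holds among weak solutions with $\E\pi_0=\varpi$.
\end{theorem}

\begin{proof}
We localize the change of measure used in \cite{LH,Q1}. Put $p=\pi_{s-}(\lambda_{s,u})$ and $W=I+\int_0^\cdot\pi_s(h_s)ds$. Let $1/Z>0$ be the stochastic exponential of
\[
-\int_0^\cdot\pi_s(h_s)\cdot dI_s+\int_0^\cdot\!\!\int_\U(p^{-1}-1)\bar N(ds,du).
\]
Let $\tau_R$ be the first time at which $\int_0^t\int\pi_s(|\gamma_{s,a}|)^2da\,ds$ reaches $R$, or $T$ if there is none.

The exponential of a local martingale $L$ with jumps greater than $-1$ is a uniformly integrable martingale if $\langle L^c\rangle$ and the compensator of $\sum(\Delta L)^2/(1+|\Delta L|)$ are bounded \cite{LM}. This applies up to $\tau_R$, because
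\[
\frac{p(p^{-1}-1)^2}{1+|p^{-1}-1|}=\frac{(1-p)^2}{p+|1-p|}\le(1-p)^2 .
\]
So $\Q_R=Z_{\tau_R}^{-1}\PP$ is a probability measure equivalent to $\PP$. Under $\Q_R$ and up to $\tau_R$, Girsanov's theorem shows that $W$ is a Brownian motion and that $N$ has compensator $dt\,\nu(du)$. On an enlarged space, continue these noises after $\tau_R$ by an independent Brownian motion and Poisson measure. It\^o's formula shows that, on $[0,\tau_R]$,
\[
dZ_t=Z_{t-}\int\pi_{t-}(\gamma_{t,a})M(dt,da)
\]
and that $Z\pi$ solves the Zakai equation.

Write $\mu^i$ for the functional \eqref{KS} evaluated at $(\pi_0,W,N)$. On $\{\tau_R=T\}$ the noises have not been changed, and these events increase to a set of full probability. Proposition \ref{local} therefore gives
\begin{equation}\label{lim}
\mu^i_t(f)\to Z_t\pi_t(f)\quad\text{in $\PP$-probability}.
\end{equation}

Now take two solutions with the same law of $\pi_0$. Let $\PP^0$ be the product of this law, Wiener measure and the law of the Poisson measure. Choose a subsequence along which $\mu^i_T(1)$ converges almost surely for both solutions, and let $Z^*$ be the lower limit of these functionals. By Fatou's lemma, $\E^0Z^*\le1$. For either solution and every measurable $\Xi\ge0$,
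\[
\E\big[\Xi(\pi_0,W,N)\one_{\{\tau_R=T\}}\big]=\E_{\Q_R}\big[(\Xi Z^*)(\pi_0,W,N)\one_{\{\tau_R=T\}}\big]\le\E^0[\Xi Z^*].
\]
Let $R\to\infty$. The law of $(\pi_0,W,N)$ is dominated by $Z^*\PP^0$, whose mass is at most one, so the two measures are equal. This law is thus the same for both solutions. By \eqref{lim}, $\pi_t(f)$ is the limit in probability of $\mu^i_t(f)/\mu^i_t(1)$. Since $I=W-\int_0^\cdot\pi_s(h_s)ds$, the laws of $(\pi,I,N)$ agree.
\end{proof}

Together with Proposition \ref{crit}, the two theorems give the following.

\begin{corollary}\label{cor}
Suppose that Assumption 1 and \eqref{gauss} hold, and let $H$ be as in Proposition \ref{crit}. Suppose that either $n=1$ and $H\sqrt{\log(e+H)}\in L^1_{\rm loc}$, or $H\in L^2_{\rm loc}$ and $\varpi$ is absolutely continuous. Then the conclusions of Theorem \ref{zakai} hold for $\lambda\geq0$, and that of Theorem \ref{ks} holds for $\lambda>0$.
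\end{corollary}

\section{Sharpness of the integrability conditions}\label{secs}

In this section $X$ is a standard Brownian motion in $\R^n$, $\varpi$ is the standard Gaussian law, $m=1$ and $\nu=0$.

\begin{theorem}\label{sharp}
If $n=1$, let $\psi\ge0$ be nondecreasing with $\psi(r)=o(\sqrt{\log r})$ as $r\to\infty$. If $n\ge2$, let $\psi(r)=r^{p-1}$ with $1\le p<2$. There is a Borel function $h:\R^n\to[0,\infty)$ with
\[
\int h\,(1+\psi(h))\,dx<\infty
\]
for which the following hold.
\begin{enumerate}
\item[(i)] The Zakai equation has two continuous weak solutions started at $\varpi$, on the same filtered space and driven by the same $W$, whose laws differ. Both satisfy $\E\sup_t\mu_t(1)^3+\E\int_0^T\mu_t(h)^2dt<\infty$.
\item[(ii)] Uniqueness in joint law fails for the Kushner--Stratonovich equation started at $\varpi$.
\end{enumerate}
\end{theorem}

We start with zero sensor and let the mass branch on a small set $\Sigma$. A thin peak of the sensor around $\Sigma$ multiplies the variance created by branching by a factor bounded away from one. We add such a peak and divide the branching rate by that factor, which hardly changes the first three moments. After infinitely many steps the branching has disappeared from the equation, but its variance remains.

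\subsection{Peaks}
For $n=1$ let $c=1$ and $\zeta=\delta_0$. For $n\ge2$ fix $c\in(p,2)$, and let $\zeta$ be a product of $n$ self-similar Cantor probability measures, each of dimension $1-c/n$. In both cases the support $\Sigma$ of $\zeta$ is compact and Lebesgue null. Balls of radius $r\le1$ centred on $\Sigma$ have mass comparable to $r^{n-c}$. Let $g_r$ be the convolution of $\zeta$ with the heat kernel at time $r$. Then, for $0<r\le T+1$,
\begin{equation}\label{g}
g_r\le C_0r^{-c/2}\ \text{on }\R^n,\qquad g_r\ge C_0^{-1}r^{-c/2}\ \text{on }\Sigma,
\end{equation}
and $\sup_rg_r(y)<\infty$ for $y\notin\Sigma$.

Put $\beta=1/(32C_0^2)$. For $0<\eps<1$ define $\theta_\eps>0$, $f_\eps$ and $\delta_\eps$ by
\[
\theta_\eps^2\int_0^T(r+\eps)^{-c}dr=\beta,\qquad f_\eps=\theta_\eps g_\eps,\qquad\delta_\eps=\theta_\eps^{1/2}.
\]
As $\eps\to0$, $\theta_\eps$ is of order $(\log\frac1\eps)^{-1/2}$ if $c=1$, and of order $\eps^{(c-1)/2}$ if $c>1$. We have $\int f_\eps\,dx=\theta_\eps$ and $\|f_\eps\|\le C_0\theta_\eps\eps^{-c/2}$. Hence, for every fixed $R$,
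\begin{equation}\label{orlicz}
\theta_\eps\big(1+\psi(R\|f_\eps\|)\big)\to0 .
\end{equation}
For $n\ge2$ this holds because $\theta_\eps\|f_\eps\|^{p-1}=O(\eps^{(c-p)/2})$.

Let $X,X'$ be independent Brownian motions started at $x,y$. Then
\begin{equation}\label{pair}
\bE[f_\eps(X_r)f_\eps(X'_r)]=\theta_\eps^2\,g_{r+\eps}(x)g_{r+\eps}(y).
\end{equation}
So $\xi=\int_0^Tf_\eps(X_r)f_\eps(X_r')dr$ has mean at most $1/32$, and $\int_0^Tf_\eps(X_r)dr$ has mean $O(\theta_\eps)$, uniformly in $x,y$. Khasminskii's lemma, which is the series argument used for \eqref{G}, gives for each fixed $R$ and small $\eps$
\begin{equation}\label{khas}
\bE e^{16\xi}\le2,\qquad\bE\exp\Big(R\int_0^Tf_\eps(X_r)dr\Big)\le2 .
\end{equation}
Since $c<2$, \eqref{g} and \eqref{pair} also give
\begin{equation}\label{small}
\bE\xi\to0\ \text{ if }y\notin\Sigma,\qquad\bE\int_{\delta_\eps}^Tf_\eps(X_r)f_\eps(X'_r)dr\le C_0^2T\theta_\eps\ \text{ for small }\eps .
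\end{equation}
With both motions started at $x$, put
\[
A_\eps(x)=\bE\exp\int_0^{\delta_\eps}f_\eps(X_r)f_\eps(X'_r)dr .
\]
This function is continuous and at least one. For small $\eps$,
\begin{equation}\label{gain}
A_\eps\ge1+C_0^{-2}(\beta-T\theta_\eps)\ge1+\beta'\quad\text{on }\Sigma,\qquad\beta'=\frac{\beta}{2C_0^2}.
\end{equation}

\subsection{Genealogies}
Let $X^1,X^2,X^3$ be Brownian motions with initial law $\varpi$, and let $B^2,B^3$ be Brownian motions started at $0$, all independent under $\bP$. By \eqref{g}, $\zeta$ is a Kato measure for Brownian motion. We use the standard facts about its additive functional $\ell$; see for example \cite{Ba}. As $\eta\to0$, $\int_0^tg_\eta(X^1_s)ds$ converges in probability, uniformly on $[0,T]$, to $\ell_t$, and each of its moments is bounded uniformly in $\eta$. The process $\ell$ is continuous and grows only when $X^1\in\Sigma$. For $n=1$ it is the local time at zero.

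A child born from $X^1$ at time $s$ follows the path $X^{j,s}_t=X^1_s+B^j_{t-s}$, $t\ge s$. We consider five systems of particles, each with a finite measure. Birth times lie in $[0,T]$.
\[
\begin{array}{lll}
\Gamma_{20}:&X^1,\ X^2,&d\bP;\\
\Gamma_{21}:&X^1,\ X^{2,s},&d\bP\,\ell(ds);\\
\Gamma_{30}:&X^1,\ X^2,\ X^3,&d\bP;\\
\Gamma_{31}:&X^1,\ X^2,\ X^{3,s},&d\bP\,\ell(ds);\\
\Gamma_{32}:&X^1,\ X^{2,s},\ X^{3,s'},\quad&d\bP\,\one_{\{s<s'\}}\ell(ds)\ell(ds').
\end{array}
\]
Let $h\ge0$ be bounded and continuous, and let $\varphi:\R^n\to[0,1]$ be continuous. Let $K_t(h)$ be the sum, over unordered pairs $\{x,y\}$ of particles, of $\int h(x_r)h(y_r)dr$ over the times $r\le t$ at which both are alive. Put
\[
w_t(h,\varphi)=e^{K_t(h)}\prod_{\text{birth times }s}\one_{\{s<t\}}\varphi(X^1_s).
\]

\begin{lemma}\label{trade}
Let $\Gamma$ be one of the five measures. The functions $w_t(h+f_\eps,\varphi/A_\eps)$ are bounded in $L^2(\Gamma)$, uniformly in $t\le T$ and small $\eps$. For each $t$ they converge weakly in $L^2(\Gamma)$ to $w_t(h,\varphi)$ as $\eps\to0$.
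\end{lemma}

\begin{proof}
We use two observations. First, since $\ell$ is adapted, the strong Markov property shows that after the last birth the particles move under $\Gamma$ as independent Brownian motions, conditionally on the past. Second, to study one particle or one pair we may integrate out all particles born later. This produces a density, at most $1+\ell_T^2$, with respect to $\bP$ or $\Gamma_{21}$. The density is square integrable and does not depend on $\eps$.

\emph{Boundedness.} We have
\[
K_t(h)+K_t(f_\eps)\le K_t(h+f_\eps)\le K_t(h)+K_t(f_\eps)+2\|h\|\sum_{\text{particles }x}\int f_\eps(x_r)dr ,
\]
where each integral runs over the lifetime of the particle up to $T$. To bound the integral of $w_t^2$, apply H\"older's inequality with exponent $4$ for each pair and exponent $12$ for each particle. Then remove the densities by the Cauchy--Schwarz inequality. What remains is bounded by \eqref{khas}.

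\emph{Reduction to the births.} For a birth at time $s$, with child $x$, put
\[
\xi_s=\int_s^{s+\delta_\eps}f_\eps(X^1_r)f_\eps(x_r)dr,\qquad Z_s=\frac{e^{\xi_s}}{A_\eps(X^1_s)}.
\]
On the set where all births precede $t$, we claim that
\begin{equation}\label{rest}
K_t(h+f_\eps)-K_t(h)-\sum_s\xi_s\to0\quad\text{in $\Gamma$-measure}.
\end{equation}
The single-particle integrals have conditional mean $O(\theta_\eps)$. For a parent and its child, the contribution to $K_t(f_\eps)$ after time $s+\delta_\eps$ vanishes by the second part of \eqref{small}. For any other pair, consider the first time at which both are alive. At that time one of them is outside $\Sigma$, $\Gamma$-almost everywhere, because its position has a Gaussian component independent of $X^1$ and the birth times. The first part of \eqref{small} then applies. This proves \eqref{rest}.

The variables $Z_s$ and their products are bounded in $L^2(\Gamma)$, by the argument given for $w_t$. Since $w_t(h,\varphi)$ is bounded, it remains to prove that $\int\Xi\prod_sZ_s\,d\Gamma\to\int\Xi\,d\Gamma$ for bounded measurable $\Xi$.

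\emph{Averaging at the births.} Normalize $\Gamma$ to a probability measure. The increments of $X^1$ and of the last child after the last birth form a $2n$-dimensional Brownian motion. It is independent of the $\sigma$-field $\mathscr H_0$ generated by the birth times, the earlier part of $X^1$ and the other driving motions. Let $\mathscr H_\delta$ be generated by $\mathscr H_0$ and the first $\delta$ units of time of this Brownian motion. By Blumenthal's law,
\[
\Xi_\eps:=\Gamma[\Xi\mid\mathscr H_{\delta_\eps}]-\Gamma[\Xi\mid\mathscr H_0]\to0\quad\text{in }L^2(\Gamma).
\]
The factor $Z$ of the last birth is $\mathscr H_{\delta_\eps}$-measurable and has conditional mean one given $\mathscr H_0$. If there is one birth, then
\[
\int\Xi(Z_s-1)d\Gamma=\int\Xi_\eps(Z_s-1)d\Gamma\to0 .
\]
If there are two, the set $\{s'\le s+\delta_\eps\}$ has measure tending to zero, and $\tilde Z=Z_s\one_{\{s'>s+\delta_\eps\}}$ is $\mathscr H_0$-measurable. Therefore
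\[
\int\Xi\tilde Z(Z_{s'}-1)d\Gamma=\int\Xi_\eps\tilde Z(Z_{s'}-1)d\Gamma\to0 .
\]
We are left with $\int\Xi Z_s\,d\Gamma_{32}$. Integrating out the second birth replaces $\Xi$ by a fixed element of $L^2(\Gamma_{21})$, and the case of one birth applies.
\end{proof}

For $j=0,1$ and bounded continuous $f\ge0$ define
\[
U_j(h,\varphi)=\int w_T(h,\varphi)\,d\Gamma_{2j},\qquad V_j(h,\varphi;f)=\int\!\!\int_0^Tw_t(h,\varphi)\,dK_t(f)\,d\Gamma_{2j}.
\]
Put $U=U_0+U_1$, $V=V_0+V_1$ and
\[
U^{(3)}(h,\varphi)=\int w_T(h,\varphi)\,d(\Gamma_{30}+3\Gamma_{31}+3\Gamma_{32}).
\]
Since $e^{K_T}=1+\int_0^Te^{K_t}dK_t$,
\begin{equation}\label{balance}
U(h,\varphi)-1-V(h,\varphi;h)=\bE\int_0^T\varphi(X^1_s)\ell(ds).
\end{equation}
The next lemma realizes these quantities, approximately, as moments.

\begin{lemma}\label{scheme}
Let $h,\varphi$ be as above. Fix finitely many bounded continuous functions $f\ge0$ and a positive tolerance. On an extension of the space carrying $W$ there is an adapted c\`adl\`ag $\cM(\R^n)$-valued process $\mu$ such that $\E[\mu_t\mid\mathscr F_s]=\mu_sP_{s,t}$ and, for $F\in\cD$,
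\[
\mu_t(F)=\varpi(F)+\int_0^t\mu_s(\tfrac12\Delta F)ds+\int_0^t\mu_s(Fh)dW_s+S_t(F).
\]
Here $S(F)$ is a pure jump martingale with $\E S_T(F)^2\le\|F\|^2\E S_T(1)^2$. Moreover,
\[
\E\mu_T(1)^2,\qquad\E\mu_T(1)^3,\qquad\E\int_0^T\mu_t(f)^2dt
\]
are within the tolerance of $U(h,\varphi)$, $U^{(3)}(h,\varphi)$ and $V(h,\varphi;f)$, respectively.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and an integer $J$. Put $\chi=\varphi g_\eta/\|g_\eta\|$ and $z=\|g_\eta\|/J$. Start at $\varpi$. Between the grid times $i/J\in(0,T)$, let $\mu$ evolve by the Kallianpur--Striebel formula for $h$. At each grid time replace $\mu$ by $(1-\chi)\mu+z\Pi$, where $\Pi$ is a fresh Poisson measure with intensity $\chi\mu/z$. The resulting jump of $\mu(F)$ has conditional mean zero, variance $J^{-1}\mu(\varphi g_\eta F^2)$ and third moment $zJ^{-1}\mu(\varphi g_\eta F^3)$. This gives all assertions except the last.

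Between grid times, $\E\mu_t^{\otimes2}$ and $\E\mu_t^{\otimes3}$ evolve by the Feynman--Kac semigroups with potential $\sum_{i<j}h(x_i)h(x_j)$. At a grid time the second moment measure gains $J^{-1}(\varphi g_\eta)(x)\E\mu(dx)$, placed at $(x,x)$. The third gains $J^{-1}(\varphi g_\eta)(x)\E\mu^{\otimes2}(dx,dy)$, placed at each of the three arrangements of $(x,x,y)$, and a diagonal measure of mass $O(J^{-2})$. So, up to an error $O(1/J)$ for fixed $\eta$, the three moments equal $U$, $U^{(3)}$ and $V$ with $\ell$ replaced by
\[
\frac1J\sum_{0<i/J<T}g_\eta(X^1_{i/J})\delta_{i/J}.
\]
Let $J\to\infty$ and then $\eta\to0$. These random measures converge weakly, in probability, to the atomless measure $\ell$. Their masses are bounded in the first limit and have bounded moments in the second. The integrands are bounded and are continuous in the birth times on $\{s<s'<T\}$, or on $\{s<T\}$ if there is one birth. Hence the moments converge as required.
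\end{proof}

\subsection{Proof of Theorem \ref{sharp}}
\emph{Step 1: the sensor.} Let $e_0=\bE\ell_T>0$, $h_0=0$ and $\varphi_0=1$. Define inductively
\[
h_k=h_{k-1}+f_{\eps_k},\qquad\varphi_k=\varphi_{k-1}/A_{\eps_k}.
\]
We choose $\eps_k$ so small that \eqref{gain} holds, that
\[
\theta_{\eps_k}\big(1+\psi(2^k\|f_{\eps_k}\|)\big)\le4^{-k},
\]
and that passing from $(h_{k-1},\varphi_{k-1})$ to $(h_k,\varphi_k)$ changes each of the following numbers by at most $2^{-k-1}e_0$:
\begin{itemize}
\item the five integrals $\int w_T\,d\Gamma$;
\item the numbers $V_j(\cdot,\cdot\,;h_l)$ for $j=0,1$ and $l<k$.
\end{itemize}
This is possible by \eqref{orlicz}, Lemma \ref{trade} and dominated convergence in $t$.

Let $h=\sum_kf_{\eps_k}$, redefined as zero on the null set where the series diverges. At every point, $h\le2^kf_{\eps_k}$ for some $k$. Hence
\[
\int h(1+\psi(h))dx\le\sum_k2^k\theta_{\eps_k}\big(1+\psi(2^k\|f_{\eps_k}\|)\big)\le1 .
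\]

Let $\iota\in\{0,1\}$. The sequence $U^{(3)}(h_k,\iota\varphi_k)$ is bounded, and
\[
U(h_k,\iota\varphi_k)=U_0(h_k,\varphi_k)+\iota U_1(h_k,\varphi_k)
\]
converges to a limit $u_\iota$. Since $U_1(h_0,\varphi_0)=e_0$,
\begin{equation}\label{gap}
u_1-u_0\ge e_0/2 .
\end{equation}
On $\Sigma$ we have $\varphi_l\le(1+\beta')^{-l}$. Thus \eqref{balance} at stage $l$ and the choice of the later $\eps_k$ give, for $k\ge l$,
\begin{equation}\label{omega}
U(h_k,\iota\varphi_k)-1-V(h_k,\iota\varphi_k;h_l)\le\omega_l:=\big((1+\beta')^{-l}+2^{1-l}\big)e_0 .
\end{equation}

\emph{Step 2: tightness.} Apply Lemma \ref{scheme} to $(h_k,\iota\varphi_k)$, with the functions $h_1,\dots,h_k$ and tolerance $2^{-k}$. Use the same $W$ for both values of $\iota$. We call the process $\mu^{(k)}$, suppressing $\iota$. By Doob's inequality,
\begin{equation}\label{third}
\sup_k\E\sup_t\mu^{(k)}_t(1)^3<\infty .
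\end{equation}
For $l\le k$ and $F\in\cD$ write
\begin{equation}\label{split}
\mu^{(k)}_t(F)=\varpi(F)+\int_0^t\mu^{(k)}_s(\tfrac12\Delta F)ds+\int_0^t\mu^{(k)}_s(Fh_l)dW_s+R^{k,l}_t(F).
\end{equation}
The martingale $R^{k,l}(F)$ is the sum of $\int\mu^{(k)}_s(F(h_k-h_l))dW_s$ and the orthogonal martingale $S(F)$. Since $0\le h_l\le h_k$, every $\mu\in\cM(\R^n)$ satisfies $\mu(h_k-h_l)^2\le\mu(h_k)^2-\mu(h_l)^2$. The isometry for $F=1$ and \eqref{omega} now give
\begin{equation}\label{R}
\begin{split}
\E\sup_t|R^{k,l}_t(F)|^2&\le4\|F\|^2\Big(\E\mu^{(k)}_T(1)^2-1-\E\int_0^T\mu^{(k)}_t(h_l)^2dt\Big)\\
&\le4\|F\|^2(\omega_l+2^{1-k}).
\end{split}
\end{equation}
For fixed $l$, the two integrals in \eqref{split} are tight in $C[0,T]$, by \eqref{third} and Kolmogorov's criterion. As $\omega_l\to0$, the sequence $\mu^{(k)}(F)$ is tight and its limits are continuous.

Furthermore, $\mu^{(k)}_t(1+|x|^2+n(T-t))$ is a nonnegative martingale whose mean does not depend on $k$. The sets $\{\mu:\mu(1+|x|^2)\le R\}$ are compact, so the maximal inequality gives compact containment. Jakubowski's criterion \cite{Ja} says that compact containment, together with tightness of the images under a separating family of continuous functions closed under addition, implies tightness. Hence $(\mu^{(k)})$ is tight in $D([0,T];\cM(\R^n))$, and its limits are continuous.

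\emph{Step 3: the limit.} Take a subsequence along which the two processes and $W$ converge jointly in law. In the limit, $W$ is a Brownian motion for the filtration generated by all three. Let $\mu$ be the limit process for a given $\iota$. By \eqref{third},
\[
\E\sup_t\mu_t(1)^3<\infty,\qquad\E\mu_t=\varpi P_{0,t},\qquad\E\mu_T(1)^2=u_\iota .
\]
The function $Fh_l$ is bounded and continuous, and the integrator is a Brownian motion. So the stochastic integrals in \eqref{split} converge jointly with the processes \cite[Theorem 2.2]{KP}. By \eqref{R}, $\mu$ satisfies \eqref{split} with a remainder whose supremum has second moment at most $4\|F\|^2\omega_l$.

The bound $\E\int_0^T\mu^{(k)}_t(h_l)^2dt\le\E\mu^{(k)}_T(1)^2$ passes to the limit by Fatou's lemma. Since $h_l\uparrow h$ outside a null set, which $\E\mu_t$ does not charge, we get $\E\int_0^T\mu_t(h)^2dt\le u_\iota$. Dominated convergence now allows us to let $l\to\infty$. Thus $\mu$ is a weak solution of the Zakai equation with sensor $h$. By \eqref{gap} the two solutions have different laws. This proves (i).

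\emph{Step 4: normalization.} For either solution let $\Q=\mu_T(1)\PP$. The continuous martingale $\mu(1)$ is $\Q$-almost surely positive on $[0,T]$. Put $\pi=\mu/\mu(1)$ and $I=W-\int_0^\cdot\pi_s(h)ds$. Under $\Q$, $\pi$ satisfies \eqref{int} and $I$ is a Brownian motion by Girsanov's theorem. It\^o's formula shows that $(\pi,I)$ solves the Kushner--Stratonovich equation, and that
\[
\mu_T(1)=\exp\Big(\int_0^T\pi_s(h)dI_s+\frac12\int_0^T\pi_s(h)^2ds\Big)\qquad\Q\text{-a.s.}
\]
The $\Q$-mean of the right side is determined by the law of $(\pi,I)$, and it equals $\E\mu_T(1)^2=u_\iota$. By \eqref{gap} the two joint laws differ. This proves (ii). \qed

\end{document}
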